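\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Stability with Couples in Repeated Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable matchings may fail to exist when couples look for jobs together. This paper shows that repeated interaction can restore existence without transfers, capacity adjustments, or large markets. Long-lived hospitals with responsive preferences match with an independently drawn cohort of singles and couples in every period. If partners apply to different hospitals, or if every hospital has one position, then a self-enforcing matching process exists when hospitals are sufficiently patient, however couples rank their options. The process can select a static stable matching with probability arbitrarily close to one in every cohort that has one. Some restriction on applications is necessary: with two hospitals and two couples who wish to work at the same hospital, existence can fail at every discount factor. In markets without couples, patience guarantees existence under arbitrary complementarities if quotas cannot bind, but not in general. Finally, in a random market with short lists where partners apply to different hospitals, the required patience does not grow with market size, even when couples are a constant fraction of applicants.
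\end{abstract}

\section{Introduction}

Since 1983, couples in the National Resident Matching Program (NRMP) have been able to rank pairs of positions. Accommodating them costs the market its basic theoretical guarantee. Roth (1984) showed that a market with couples may have no stable matching, so that every recommendation of the clearing house leaves some participants wanting to match outside it. The leading responses restrict how couples rank pairs, assume that couples are a small part of a large market, or change hospitals' capacities.

These responses study one year of the market in isolation. Hospitals, however, return every year. Liu (2023) models this by letting long-lived hospitals meet successive cohorts of short-lived students. A history-dependent matching process is \emph{self-enforcing} if no coalition wants to deviate from it after any history. His model has no couples and his hospitals have responsive preferences, so existence is immediate: repeat a static stable matching. This paper asks whether self-enforcing processes exist when there is no stable matching to repeat.

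A folk theorem does not answer this question. It sustains outcomes that give every hospital strictly more than its minmax payoff, and there may be no such outcomes. Indeed, hospitals' minmax payoffs may add up to more than the market can produce. With wages, Liu, Wang, and Zhang (2023) overcome this difficulty because any worker can be paid enough to turn down a punished firm. The NRMP has no such instrument. A student can be kept from a hospital only by an assignment that her household prefers, and the positions needed for that assignment are scarce.

\paragraph{Existence with Couples.} Theorem \ref{t:main} is the main result. Let hospitals have responsive preferences. Suppose that partners apply to disjoint sets of hospitals, or that every hospital has one position. Then a self-enforcing matching process exists for all sufficiently high discount factors. A ``hospital'' in the NRMP is a residency program, so the first condition holds when partners train in different specialties. The second is the classical one-position model, with no restriction on couples. In both cases couples' rankings are arbitrary, quotas are respected at every history, and no genericity beyond strict preferences is needed.

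The process can also agree with static practice wherever that practice works. It recommends a prescribed stable matching, with probability as close to one as desired, in every cohort that has one. Its other on-path recommendations are Pareto efficient among the matchings acceptable to students.

\paragraph{The Limits of Existence.} Theorem \ref{t:same} shows that the restriction on applications cannot simply be dropped. In a market with two hospitals, additive utilities, and two couples whose first choice is to work at the same hospital, no self-enforcing process exists at any discount factor. Theorem \ref{t:comp} turns to complementarities on the hospital side, in markets without couples. Patient hospitals can have arbitrary strict preferences if their quotas cannot bind. With binding quotas, existence can again fail at every discount factor. Transfers are therefore essential to the existence theorem of Liu, Wang, and Zhang (2023).

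\paragraph{Large Markets.} The patience required in Theorem \ref{t:main} depends on the market. Theorem \ref{t:large} shows that it is bounded away from one, uniformly in market size, in a random model with short lists in which partners apply to different hospitals. Couples may make up any fixed fraction below one of the applicants.

\subsection{Related Literature}

First, this paper contributes to matching with couples. Deciding whether a static stable matching exists is NP-hard in both classes of markets covered by Theorem \ref{t:main} (Ronn, 1990; Cs\'aji et al., 2023). Klaus and Klijn (2005) obtain existence under a responsiveness condition on couples' rankings. Kojima, Pathak, and Roth (2013) and Ashlagi, Braverman, and Hassidim (2014) obtain it with high probability when the share of couples vanishes. The latter also show that it can fail with constant probability when the share does not vanish. Nguyen and Vohra (2018) obtain existence after changing each capacity by at most two. Atay et al.\ (2025) study farsighted stable sets, which need not exist. The guarantee here is for a dynamic notion of stability, and it holds exactly in finite markets with the original capacities.

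Second, the paper builds on work on repeated matching. The framework is that of Liu (2023), and the closest existence result is that of Liu, Wang, and Zhang (2023), which uses wages and has no couples. Ali and Liu (2026) study coalitions of long-lived players. Two ideas used below come from their paper: a coalition can be deterred by punishing one member, and players with equivalent utilities act as a unit. Their folk theorem gives existence provided that some feasible payoff strictly exceeds the relevant minmax payoffs. The work here lies in proving that minmax payoffs are jointly feasible, and in handling the markets where they cannot be strictly exceeded.

Third, the punishments follow Fudenberg and Maskin (1986) and Abreu, Dutta, and Smith (1994). The removal of hospitals that cannot be given incentives is in the spirit of Liu's top coalition sequence and of the algorithm of Fudenberg, Levine, and Takahashi (2007). In both of those settings a static equilibrium is available from the start.

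\section{Example}\label{s:example}

Consider a standard market with no stable matching (see Kojima, Pathak, and Roth, 2013). Hospitals $f$ and $g$ have one position each. Every year a single student $s$ and a couple $(a,b)$ arrive. Student $s$ prefers $f$ to $g$, and either to unemployment. The couple accepts only the assignment of $a$ to $f$ and $b$ to $g$. Utilities are $u_f(a)=u_g(s)=3$ and $u_f(s)=u_g(b)=2$, and a vacancy is worth zero.

\paragraph{Static Matchings.} The empty matching is blocked, and so is each of the other three candidates:
\[
\begin{array}{llcl}
\toprule
 & \text{Assignment} & \text{Payoffs of }(f,g) & \text{Blocked by}\\
\midrule
m_0 & a\text{ at }f,\ b\text{ at }g & (3,2) & g\text{ and }s\\
m_1 & s\text{ at }f & (2,0) & f,\ g\text{ and the couple}\\
m_2 & s\text{ at }g & (0,3) & f\text{ and }s\\
\bottomrule
\end{array}
\]

\paragraph{A Self-Enforcing Matching Process.} The clearing house recommends $m_0$, except in the year after one of these blocks. If $m_0$ was blocked, it recommends $m_1$. If $m_1$ or $m_2$ was blocked, it recommends $m_2$.

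By blocking $m_0$, hospital $g$ gains $1$ today and loses $2$ tomorrow. By joining the block of $m_1$, hospital $f$ gains $1$ and loses $3$. By blocking $m_2$, it gains $2$ and loses $3$. In every other deviation some participating hospital gains nothing today. So the process is self-enforcing for discount factors $\delta\ge 2/3$, and on path it places the couple every year.

\paragraph{Takeaway.} Hospital $f$ can always secure $2$ by hiring $s$, while $g$ can be held to $0$. The construction works because $m_0$ improves on both guarantees. Whether hospitals' guarantees are compatible in general is a combinatorial question, and the answer depends on where couples apply.

\section{Repeated Matching Market with Couples}

\subsection{Model}

\paragraph{Players.} There is a finite set $\F$ of long-lived hospitals, with quotas $q_f\ge1$ and a common discount factor $\delta\in[0,1)$. In each period a \emph{cohort} $\theta$ is drawn independently from a fixed distribution with finite support $\Theta$. The cohort is publicly observed. It specifies finitely many students, their partition into \emph{households} (singles and couples), and all preferences for that period.

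A \emph{contract} $e=(w,f)$ pairs a student with a hospital. For a set of contracts $Y$, write $Y(f)$ and $Y(c)$ for those involving hospital $f$ and household $c$. A \emph{bundle} for $c$ is a set of contracts of its members, at most one each, that respects the quotas. Household $c$ has a strict preference $\succ_c$ over its bundles. A bundle is \emph{listed} if it is preferred to $\emptyset$, and \emph{acceptable} if it is preferred to each of its proper subsets. Student $w$ \emph{applies} to $f$ if $(w,f)$ belongs to a listed bundle. All other contracts are discarded.

Hospital $f$ has utility $u_f(S,\theta)$ over sets $S$ of at most $q_f$ of its contracts. Utilities are strict (distinct sets have distinct values), and $u_f(\emptyset,\theta)=0$. I omit $\theta$ when it is fixed. Contracts are ranked by $u_f(\{e\})$, and $e$ is \emph{desirable} if $u_f(\{e\})>0$. A hospital is \emph{responsive} if replacing a contract by a better one always raises its utility, and filling a vacancy raises its utility exactly when the new contract is desirable.

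\paragraph{Stage Game.} A \emph{matching} $m$ is a set of contracts with at most one for each student and at most $q_f$ for each hospital. Write $u_f(m)=u_f(m(f))$. A matching is \emph{acceptable} if every $m(c)$ is acceptable. Let $M^\circ(\theta)$ be the set of acceptable matchings.

Fix $m\in M^\circ(\theta)$. A set $S$ of $f$'s contracts is \emph{recruitable} if every household $c$ with $S(c)\not\subseteq m$ has a bundle $Y\succ_c m(c)$ such that
\[
S(c)\subseteq Y\subseteq S(c)\cup\big(m(c)\setminus m(f)\big).
\]
Thus $f$ may dismiss anyone, and may hire anyone whose household gains, possibly with the partner keeping a job elsewhere. There are two kinds of deviations.
\begin{enumerate}
\item In a \emph{solo deviation}, a hospital $f$ takes a recruitable set $S_f$ with $|S_f|\le q_f$.
\item In a \emph{joint deviation}, two hospitals $f,g$ offer one couple $c$ a bundle $\{e_f,e_g\}\succ_c m(c)$ of two new contracts. Hospital $f$ takes a set $S_f$ within its quota, made of $e_f$ and a recruitable set of other households' contracts. Hospital $g$ does likewise.
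\end{enumerate}
Each deviating hospital receives the utility of the set it names.\footnote{The two sets in a joint deviation need not be compatible. This only adds deviations to be deterred. The nonexistence results use solo deviations alone.} An acceptable matching is \emph{stable} if no deviation strictly raises the utility of each of its hospitals. In the markets of Theorem \ref{t:main} this is the usual notion of stability with couples. An acceptable matching is \emph{efficient} if no other acceptable matching Pareto dominates it for hospitals and households together.

\paragraph{Repeated Matching Game.} In each period the cohort and a public random signal are realized, a matching is recommended, and a deviation may occur. Histories record cohorts, signals, and deviations. An \emph{ex ante} history ends before the current draws, and an \emph{ex post} history includes them. A \emph{matching process} $\mu$ recommends a matching at every ex post history. Let $U_f$ be $f$'s expected continuation payoff, normalized by $1-\delta$, when $\mu$ is followed. Write $(h,d)$ for the ex ante history at which deviation $d$ has followed $h$.

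\begin{definition}\label{d:se}
A matching process $\mu$ is \emph{self-enforcing} if, at every ex post history $h$,
\begin{enumerate}
\item $\mu(h)$ is acceptable; and
\item every deviation $d$ from $\mu(h)$ includes a hospital $f$ with
\[
(1-\delta)u_f(S_f)+\delta U_f(h,d)\le U_f(h).
\]
\end{enumerate}
\end{definition}

By the one-shot deviation principle, no hospital then gains from any plan of repeated solo deviations. Without couples this is the concept of Liu (2023). Joint deviations are evaluated as in Ali and Liu (2026). At $\delta=0$, the definition asks for a stable matching at every history.

A \emph{rule} $\lambda$ assigns to each cohort a lottery over $M^\circ(\theta)$. It is \emph{sustainable} if, for all $\delta$ sufficiently close to one, some self-enforcing process follows $\lambda$ in every period on path.

\subsection{Existence}

\begin{assumption}\label{a:main}
At least one of the following holds.
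\begin{enumerate}
\item[(a)] Every hospital has one position.
\item[(b)] In every cohort, the two members of each couple apply to disjoint sets of hospitals.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:main}
Suppose hospitals are responsive and Assumption \ref{a:main} holds. Then a self-enforcing matching process exists for all $\delta$ sufficiently close to one.

Moreover, fix $\epsilon\in(0,1)$ and a stable matching $\sigma(\theta)$ for each cohort that has one. There is a sustainable rule that selects $\sigma(\theta)$ with probability at least $1-\epsilon$ in each such cohort, and that otherwise selects only efficient matchings.
\end{theorem}

To describe the proof, define the \emph{minmax payoffs}
\begin{equation}\label{e:minmax}
v_f(\theta)=\min_{m\in M^\circ(\theta)}\ \max\{u_f(S,\theta): S\text{ recruitable at }m,\ |S|\le q_f\},
\qquad \bar v_f=\E\, v_f(\theta).
\end{equation}
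Every self-enforcing process gives $f$ at least $\bar v_f$. The proof has three steps.

\paragraph{Minmax Payoffs Are Compatible.} Let hospitals that fall short of their guarantees make offers. An accepted offer improves a household's position, so the process ends provided no hospital ever needs to withdraw an offer. With one position per hospital, this is easy to arrange. With larger quotas, a hospital must know in advance which students are good enough to keep. Under (b), the sets of students that rivals can keep from a hospital, using one position per student, form a matroid. One choice of such a set is then worst for the hospital at every rank simultaneously. It yields a hiring threshold for each position, and all thresholds can be met at once.

\paragraph{Slack Provides Incentives.} Suppose some rule gives every hospital strictly more than $\bar v_f$. A solo deviation is then deterred by punishing the deviator. A joint deviation is deterred by punishing a participant that is not already being punished, as in Section \ref{s:example}. This fails if the two participants have proportional payoffs, but such hospitals only ever hire couples together and can be merged.

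\paragraph{Hospitals Without Slack Can Be Removed.} Otherwise there is a set of hospitals that must receive exactly their minmax payoffs. They cannot be punished, so the static problem threatens to return. The key lemma rules this out. If one of these hospitals could gain from a deviation, the resulting vacancies could be refilled so that all of them again meet their guarantees, while the deviating household keeps its gain. But there is only one way for them to meet their guarantees. It follows that none of them has a profitable solo deviation, and that any joint deviation benefiting them could be carried out by an outside hospital alone. They can therefore be removed with their students, and the proof proceeds by induction.

\subsection{The Limits of Existence}

Assumption \ref{a:main} cannot be dropped, even when utilities are additive.

\begin{theorem}\label{t:same}
There is a market with two hospitals with additive utilities, and two couples in every period, that has no self-enforcing matching process for any $\delta\in[0,1)$.
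\end{theorem}

In this market $f$ has three positions and $g$ has one. Both couples would like to work together at $f$, but only one of them fits. Hospital $g$ can always hire from the other couple, and $f$ can always fill its three positions. Yet no acceptable matching employs four students.

The same conflict can arise from complementarities in hospitals' preferences. In that case binding quotas are to blame.

\begin{theorem}\label{t:comp}
Suppose there are no couples, and let hospitals have arbitrary strict utilities.
\begin{enumerate}
\item If each hospital's quota is at least its number of applicants in every cohort, then a self-enforcing matching process exists for all $\delta$ sufficiently close to one.
\item There is a market with two hospitals of quota four, and thirteen students in every period, that has no self-enforcing matching process for any $\delta\in[0,1)$.
\end{enumerate}
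\end{theorem}

Part 1 allows a hospital to find large groups arbitrarily costly. What matters is that it can be asked to take them while punishing a rival.

\section{Large Market Analysis}

\subsection{The Setup}

Fix integers $q\ge1$ and $k\ge2$, and constants $0<\alpha\le\beta$. The market of size $n$ has $n$ hospitals with quota $q$. Each cohort has the same labeled set of at most $\beta n$ households, at least $\alpha n$ of them singles. Hospitals have fixed, strict, additive utilities, and value each student in $[1,2]$.

Each single draws an ordered list of $k$ distinct hospitals uniformly at random. Each couple draws $2k$ distinct hospitals uniformly at random, $k$ for each member, and lists bundles of the resulting contracts in an arbitrary prescribed way. Draws are independent across households and periods.

\subsection{How Much Patience Is Needed?}

\begin{theorem}\label{t:large}
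In this model there are $N$ and $\underline\delta<1$, depending only on $(q,k,\alpha,\beta)$, such that a self-enforcing matching process exists for all $n\ge N$ and all $\delta\in(\underline\delta,1)$.
\end{theorem}

The proof does not need couples to be rare, because minmax payoffs are compatible in every realization of the market. Randomness is used only to give each hospital a margin over its minmax payoff that does not vanish with $n$.

\section{Conclusion}

The instability caused by couples can be overcome by the fact that hospitals return to the market. When hospitals are responsive and patient, and either partners apply to different hospitals or each hospital has one position, a clearing house has recommendations that no standard blocking coalition wishes to overturn. Repetition is not a universal remedy, since hospitals may be able to secure more separately than the market can give them jointly.

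Two questions remain open. The results do not settle existence when partners may apply to the same multi-position hospital but never ask to work there together. They also take preferences and deviations to be observed, whereas a clearing house must elicit preferences.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Abreu, D., P. K. Dutta, and L. Smith (1994). The folk theorem for repeated games: A NEU condition. \emph{Econometrica} 62, 939--948.
\item Ali, S. N., and C. Liu (2026). Coalitions in repeated games. arXiv:1906.00280.
\item Ashlagi, I., M. Braverman, and A. Hassidim (2014). Stability in large matching markets with complementarities. \emph{Operations Research} 62, 713--732.
\item Atay, A., S. Funck, A. Mauleon, and V. Vannetelbosch (2025). Matching markets with farsighted couples. \emph{Social Choice and Welfare} 64, 465--481.
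\item Cs\'aji, G., D. Manlove, I. McBride, and J. Trimble (2023). Couples can be tractable: New algorithms and hardness results for the Hospitals/Residents problem with Couples. arXiv:2311.00405.
\item Edmonds, J., and D. R. Fulkerson (1965). Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards} 69B, 147--153.
\item Fudenberg, D., D. K. Levine, and S. Takahashi (2007). Perfect public equilibrium when players are patient. \emph{Games and Economic Behavior} 61, 27--49.
\item Fudenberg, D., and E. Maskin (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54, 533--554.
\item Gale, D. (1968). Optimal assignments in an ordered set: An application of matroid theory. \emph{Journal of Combinatorial Theory} 4, 176--180.
\item Klaus, B., and F. Klijn (2005). Stable matchings and preferences of couples. \emph{Journal of Economic Theory} 121, 75--106.
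\item Kojima, F., P. A. Pathak, and A. E. Roth (2013). Matching with couples: Stability and incentives in large markets. \emph{Quarterly Journal of Economics} 128, 1585--1632.
\item Liu, C. (2023). Stability in repeated matching markets. \emph{Theoretical Economics} 18, 1711--1757. arXiv:2007.03794.
\item Liu, C., Z. Wang, and H. Zhang (2023). Self-enforced job matching. arXiv:2308.13899.
\item Nguyen, T., and R. Vohra (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 3154--3169.
\item Ronn, E. (1990). NP-complete stable matching problems. \emph{Journal of Algorithms} 11, 285--304.
\item Roth, A. E. (1984). The evolution of the labor market for medical interns and residents: A case study in game theory. \emph{Journal of Political Economy} 92, 991--1016.
\end{list}}

\appendix
\section{Appendix}

\subsection{Preliminaries}

The lemmas in this subsection need neither responsiveness nor Assumption \ref{a:main}. Note that $v_f(\theta)\ge0$, since the empty set is always recruitable. Let $V\subseteq\mathbb R^{\F}$ be the set of expected payoff vectors of rules. It is a polytope containing $0$.

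\begin{lemma}\label{l:lower}
In a self-enforcing process, $U_f\ge\bar v_f$ at every ex ante history.
\end{lemma}
\begin{proof}
Let $x$ be the infimum of $U_f$ over ex ante histories. At an ex post history with cohort $\theta$, the best solo deviation gives $U_f\ge(1-\delta)v_f(\theta)+\delta x$. Taking expectations and then the infimum gives $x\ge(1-\delta)\bar v_f+\delta x$.
\end{proof}

As Liu, Wang, and Zhang (2023) observe, a hospital being minmaxed may earn less than its minmax payoff, by an amount that depends on the cohort. They compensate for this with wages. The next lemma uses the length of the punishment.

\begin{lemma}\label{l:folk}
Suppose all stage utilities lie in an interval of length $Z$. Let $\gamma>0$, and let $\lambda^i$, $i\in\F\cup\{0\}$, be rules whose payoff vectors $r^i$ satisfy
\[
r^f_f\ge\bar v_f+\gamma\quad\text{and}\quad r^i_f\ge r^f_f+\gamma\qquad\text{for all }f\in\F,\ i\ne f.
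\]
If $(1-\delta)/\delta\le\gamma^2/(4Z^2)$, some self-enforcing process follows $\lambda^0$ on path.
\end{lemma}
\begin{proof}
Let $\Delta=\gamma^2/(2Z)$. Since $\gamma\le Z$, we have $\Delta\le\gamma/2$. Let $m^f(\theta)$ attain the minimum in \eqref{e:minmax}, and set
\[
p_f(\theta)=\frac{1-\delta}{\delta\Delta}\Big[\big(r^f_f-\Delta-\bar v_f\big)+\big(v_f(\theta)-u_f(m^f(\theta),\theta)\big)\Big].
\]
The bracket lies in $[\gamma/2,2Z]$, so $0<p_f(\theta)\le1$.

The process has states $Q_i$ and $P_f$, and starts in $Q_0$. In $Q_i$ it follows $\lambda^i$ and, absent a deviation, stays there. In $P_f$ it recommends $m^f(\theta)$ and, absent a deviation, moves to $Q_f$ with probability $p_f(\theta)$ and otherwise stays. A solo deviation by $g$ leads to $P_g$. A joint deviation leads to $P_g$ for a participant $g$ such that the current state is not $P_g$.

Let $\bar p=\E\, p_f(\theta)$. The ex ante value $W_g$ of state $P_f$ to hospital $g$ solves
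\[
W_g=(1-\delta)\E\, u_g(m^f(\theta),\theta)+\delta\bar p\, r^f_g+\delta(1-\bar p)W_g .
\]
For $g=f$, substitution gives $W_f=r^f_f-\Delta$. For $g\ne f$, $W_g$ is an average of $\E\,u_g(m^f(\theta),\theta)$ and $r^f_g$. The weight on the former is at most $(1-\delta)/(\delta\bar p)\le2\Delta/\gamma=\gamma/Z$. Hence $W_g\ge r^f_g-\gamma\ge r^g_g$.

So $P_g$ is worth $r^g_g-\Delta$ to $g$, and every other state is worth at least $r^g_g$. From any other state, compliance never leads to $P_g$. A deviation leading from such a state to $P_g$ therefore costs $g$ at least $\delta\Delta$, and gains it at most $(1-\delta)Z\le\delta\Delta$.

It remains to check solo deviations by $f$ in $P_f$. They yield at most $(1-\delta)v_f(\theta)+\delta W_f$. Compliance yields
\[
(1-\delta)u_f(m^f(\theta),\theta)+\delta W_f+\delta p_f(\theta)\Delta\ \ge\ (1-\delta)v_f(\theta)+\delta W_f.\qedhere
\]
\end{proof}

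The market has \emph{slack} if some $r\in V$ has $r_f>\bar v_f$ for all $f$. Distinct hospitals $f,g$ are \emph{twins} if there is $\kappa>0$ with $u_f(m,\theta)=\kappa u_g(m,\theta)$ for all $\theta$ and all $m\in M^\circ(\theta)$.

\begin{lemma}\label{l:slack}
Suppose the market has slack and no twins. Let $\hat\lambda$ be a rule giving each $f$ at least $\bar v_f$, and let $\epsilon\in(0,1)$. There is a rule $\lambda^*$ such that every rule giving each hospital at least as much as $(1-\epsilon)\hat\lambda+\epsilon\lambda^*$ is sustainable.
\end{lemma}
\begin{proof}
Choose $\lambda^*$ with payoffs in the relative interior of $V$ and strictly above $\bar v$. The payoff vector $r$ of the mixture has the same two properties.

Let $L$ be the span of $V$, and let $y_f$ be the orthogonal projection onto $L$ of the $f$-th unit vector. Thus $x_f=\langle y_f,x\rangle$ for $x\in L$. Since $r_f>0$, we have $y_f\neq0$. Put $z_f=y_f/\|y_f\|$. The space $L$ contains the payoff vector of each $m\in M^\circ(\theta)$, because a rule may use $m$ in cohort $\theta$ and the empty matching elsewhere. As there are no twins, the $z_f$ are distinct.

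For small $\eta>0$, the vectors $r^f=r-\eta z_f$ lie in $V$ and strictly above $\bar v$. Since $r^f_g=r_g-\eta\|y_g\|\langle z_f,z_g\rangle$, we have $r^g_g<r_g$ and $r^g_g<r^f_g$ for $f\neq g$. Lemma \ref{l:folk} now applies, for some $\gamma>0$, to any $\lambda^0$ with $r^0\ge r$.
\end{proof}

A matching $m\in M^\circ(\theta)$ \emph{satisfies} $T\subseteq\F$ if $u_f(m,\theta)\ge v_f(\theta)$ for all $f\in T$. A nonempty set $T$ is \emph{tight} if, in every cohort, every matching that satisfies $T$ gives each $f\in T$ exactly $v_f(\theta)$.

\begin{lemma}\label{l:tight}
Suppose every cohort has a matching that satisfies $\F$. If the market has no slack, it has a tight set.
\end{lemma}
\begin{proof}
Separating $V$ from $\{r:r_f>\bar v_f\text{ for all }f\}$ gives a nonzero $\rho\ge0$ with $\rho\cdot r\le\rho\cdot\bar v$ on $V$. Let $T$ be its support. Suppose a matching satisfies $T$ in some cohort with a strict inequality. Using it there, and matchings that satisfy $\F$ in the other cohorts, gives $\rho\cdot r>\rho\cdot\bar v$, a contradiction.
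\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\subsubsection{Available Contracts}

Under Assumption \ref{a:main}, a listed bundle has at most one contract with each hospital. Fix an acceptable $m$. A contract $e$ between hospital $f$ and household $c$ is \emph{available} if $e\in m$, or if there is a \emph{witness}: a bundle $Y\succ_c m(c)$ with
\[
e\in Y\subseteq\{e\}\cup\big(m(c)\setminus m(f)\big).
\]
Availability depends only on $m(c)$. The solo deviations of $f$ are exactly the sets of at most $q_f$ available contracts.

A witness can always be taken to be acceptable. Indeed, the best subset of a witness is acceptable and is preferred to $m(c)$. It is thus not contained in $m(c)$, so it contains $e$.

A joint deviation is \emph{proper} if neither $e_f$ nor $e_g$ is available. Then $\{e_f\}$ and $\{e_g\}$ are both worse than $m(c)$, so $\{e_f,e_g\}$ is acceptable. In an improper joint deviation, one participant can obtain its set by a solo deviation.

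\subsubsection{Benchmarks}

Fix a cohort. I define for each hospital a \emph{benchmark} $B_f$, consisting of at most $q_f$ desirable contracts, with $u_f(B_f)\ge v_f$. In case (a), let $B_f$ be the set with $u_f(B_f)=v_f$.

In case (b), each household has at most one contract with each hospital. Call $e$ \emph{stand-alone} if $\{e\}$ is listed. For two stand-alone contracts of the same household $c$, say that $e'$ \emph{shields} $e$ if $\{e'\}\succ_c\{e\}$ and $\{e,e'\}$ is not an acceptable bundle. Two facts follow from the definition.
\begin{itemize}
\item Two stand-alone contracts of a household either form an acceptable bundle, or one shields the other.
\item If $e'$ shields $e$, then $e$ is unavailable when $m(c)=\{e'\}$. For if $\{e,e'\}$ is a bundle, it is worse than its best proper subset, which is $\{e'\}$.
\end{itemize}

Let $X_f$ be the set of $f$'s desirable stand-alone contracts. A set $I\subseteq X_f$ is \emph{shieldable} if one can choose a shield for each of its elements, with at most $q_g$ of the shields at each hospital $g$. These are the sets that can be matched to distinct positions in a bipartite graph, so they are the independent sets of a matroid (Edmonds and Fulkerson, 1965).

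Build $I_f$ by scanning $X_f$ from best to worst, adding a contract whenever the set remains shieldable. Put $R_f=X_f\setminus I_f$. Let $B_f$ consist of the best $q_f$ elements of $R_f$, or all of them if there are fewer.

An \emph{upper set} $U$ for $f$ is a set of $f$'s contracts that contains every contract better than one of its elements. For such a set, $I_f\cap U$ is a maximal shieldable subset of $X_f\cap U$, and hence one of maximum size (see Gale, 1968). Therefore
\begin{equation}\label{e:greedy}
|(U\cap X_f)\setminus I|\ \ge\ |U\cap R_f|\ \ge\ |U\cap B_f|\qquad\text{for every shieldable }I.
\end{equation}

The shields chosen for $I_f$ belong to distinct households, so they form an acceptable matching. An unmatched household makes exactly its stand-alone contracts available. At this matching, $f$'s available desirable contracts are thus those in $R_f$. By responsiveness $v_f\le u_f(B_f)$, as required.

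A set $S$ of desirable contracts \emph{covers} $B_f$ if $|U\cap S|\ge|U\cap B_f|$ for every upper set $U$. If also $|S|\le q_f$, responsiveness gives $u_f(S)\ge u_f(B_f)$.

\begin{lemma}\label{l:cover}
In case (b), there is an acceptable matching of stand-alone contracts in which every hospital's set covers its benchmark. This remains true if some quotas are zero.
\end{lemma}
\begin{proof}
Give $f$ one \emph{slot} for each $b\in B_f$. Slot $b$ can hold any contract of $X_f$ at least as good as $b$. An \emph{arrangement} is an acceptable matching together with an assignment of all its contracts to distinct slots that can hold them. The empty matching gives one.

Give weight $2^j$ to a household's $j$-th worst stand-alone contract, in its ranking of singleton bundles. Choose an arrangement of maximum total weight. By moving contracts upward, we may assume that no contract could be moved to a better empty slot of its hospital. It suffices to show that all slots are filled.

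Suppose the $j$-th best slot $b$ of $f$ is empty. Let $U$ be the set of $f$'s contracts at least as good as $b$. No contract of $U$ is in a slot below $b$, so $f$ holds at most $j-1$ contracts of $U$. The contracts of $X_f$ that are shielded by contracts of the arrangement form a shieldable set. By \eqref{e:greedy}, at least $j$ contracts of $U\cap X_f$ are not shielded in this way. One of them, $e$, is not held by $f$.

Put $e$ in slot $b$, and delete the contracts that $e$ shields. Any other contract remaining to that household forms an acceptable bundle with $e$. It therefore belongs to the partner, and there is at most one. So the result is an arrangement. The household ranks each deleted contract below $e$, so total weight has increased, a contradiction.
\end{proof}

In both cases, call a contract of $f$ \emph{welcome} if it is desirable and fewer than $q_f$ contracts of $B_f$ are better. Every contract in $B_f$ is welcome. By responsiveness,
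\begin{equation}\label{e:unwelcome}
u_f(S)\le u_f(B_f)\quad\text{whenever }|S|\le q_f\text{ and no contract in }S\setminus B_f\text{ is welcome.}
\end{equation}

\subsubsection{The Key Lemma}

A \emph{$T$-contract} is a contract with a hospital in $T$.

\begin{lemma}\label{l:repair}
Fix a cohort and a set $T\subseteq\F$.
\begin{enumerate}
\item[(i)] Some acceptable matching of $T$-contracts gives each $f\in T$ at least $u_f(B_f)$, and so satisfies $T$.
\item[(ii)] Let $Y$ be an acceptable bundle of a household $c$, all of whose $T$-contracts are welcome. Then some matching $m$ satisfies $T$, has $m(c)\succeq_c Y$, and consists of $T$-contracts and contracts in $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case (a).} Here a contract $e$ of $f$ is welcome exactly when $u_f(\{e\})\ge v_f$. Consider the acceptable matchings $m$ with $m(c)\succeq_c Y$ that consist of welcome $T$-contracts and contracts in $Y$. This family contains $Y$. Choose a member $m$ that is Pareto undominated within the family from the households' point of view.

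If some $f\in T$ has $u_f(m)<v_f$, then $f$ is vacant. By \eqref{e:minmax}, it has an available welcome contract. Moving that contract's household to an acceptable witness stays within the family, benefits that household, and affects no other. This contradiction proves (ii). Taking $Y=\emptyset$ proves (i).

\emph{Case (b).} For (i), keep only the $T$-contracts of the matching in Lemma \ref{l:cover}. The result is acceptable because its contracts are stand-alone.

For (ii), let $Y^*$ be $c$'s favorite acceptable bundle among those consisting of welcome $T$-contracts and contracts in $Y$. Then $Y^*\succeq_c Y$. No welcome $T$-contract of $c$ outside $Y^*$ is available at $Y^*$, since an acceptable witness would be a better such bundle.

Form a residual market by deleting $c$ and reducing each quota $q_g$ by $|Y^*(g)|$. Use primes for its objects. Apply Lemma \ref{l:cover} to it and keep only the $T$-contracts, obtaining $m'$. I claim that the acceptable matching $m=m'\cup Y^*$ satisfies $T$.

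Fix $f\in T$. The set $I'_f$ is shieldable in the original market, so \eqref{e:greedy} gives, for every upper set $U$,
\begin{equation}\label{e:residual}
|U\cap R'_f|+|U\cap X_f(c)|\ \ge\ |U\cap B_f|.
\end{equation}

First suppose $Y^*$ contains a contract $e$ with $f$. Then $e$ is welcome and $X_f(c)\subseteq\{e\}$. Also,
\[
|U\cap m'(f)|\ \ge\ |U\cap B'_f|=\min\{q_f-1,\,|U\cap R'_f|\}.
\]
If $e\in U$, then $|U\cap m(f)|\ge\min\{q_f,|U\cap R'_f|+1\}\ge|U\cap B_f|$ by \eqref{e:residual}. If $e\notin U$, every contract in $U$ is better than $e$. Then $|U\cap B_f|\le q_f-1$ because $e$ is welcome, and $|U\cap B_f|\le|U\cap R'_f|$ by \eqref{e:residual}. So $m(f)$ covers $B_f$, and $u_f(m)\ge v_f$.

Now suppose $Y^*$ has no contract with $f$, so that $f$'s quota is unchanged. Consider the acceptable matching formed by $Y^*$ and the shields of $I'_f$ in the residual market. The desirable contracts available to $f$ there are those in $R'_f$, and possibly $c$'s contract $e$ with $f$. If $e$ is available and desirable, it is not welcome, by the choice of $Y^*$. Then $q_f$ contracts of $B_f$ are better than $e$. Applying \eqref{e:residual} to the contracts better than $e$ shows that $q_f$ contracts of $R'_f$ are too. In every case, $f$'s best solo deviation from this matching is $B'_f$. Hence $v_f\le u_f(B'_f)\le u_f(m)$.
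\end{proof}

\subsubsection{The Induction}

I prove the second statement of the theorem, which implies the first, by induction on $|\F|$. It is trivial when there are no hospitals. By Lemma \ref{l:repair}(i), every cohort has a matching that satisfies $\F$. Every stable matching also satisfies $\F$, by \eqref{e:minmax}.

\paragraph{Case 1: The market has slack and no twins.} Let $\hat\lambda$ select $\sigma(\theta)$ where it is defined, and a matching that satisfies $\F$ elsewhere. Take the mixture in Lemma \ref{l:slack}. Replace each matching other than $\sigma(\theta)$ by an efficient matching that everyone weakly prefers to it. The resulting rule is sustainable and has the required properties.

\medskip
In the other two cases I construct a market with fewer hospitals that meets the hypotheses of the theorem. Its acceptable matchings are identified with acceptable matchings of the original market, preserving households' rankings and the remaining hospitals' payoffs. The clearing house runs the process given by the induction hypothesis, and reports each actual deviation to it in translated form. A deviation is deterred if it is reported as a deviation of the smaller market in which some of its participants name the same sets. An improper joint deviation is treated as the solo deviation of a participant that could have acted alone. So only solo and proper joint deviations need a translation.

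\paragraph{Case 2: There are twins $f,g$.} Say $q_g\le q_f$ and $u_f=\kappa u_g$. An acceptable bundle is by itself an acceptable matching. By strictness, it therefore involves both twins or neither.

Delete $f$. Let each household list its nonempty acceptable bundles in the original order, with $f$'s contract erased. Since $q_g\le q_f$, erasing $f$'s contracts is a bijection between the acceptable matchings of the two markets. It preserves efficiency. Under the resulting process, $f$'s continuation payoff is always $\kappa$ times $g$'s.

An acceptable bundle involving a third hospital involves neither twin. So the other hospitals have the same solo and proper joint deviations in both markets. A twin has no available contract beyond those it holds. Indeed, an acceptable witness would contain an existing contract with the other twin, and the household would then hold that very bundle already. This leaves three kinds of deviations.
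\begin{itemize}
\item Dismissals by $g$ are reported unchanged.
\item Dismissals by $f$ are reported as the dismissal by $g$ of those students' partners. The retained couples form an acceptable matching, so $f$'s current payoff is $\kappa$ times $g$'s reported payoff. Since $g$ does not gain, neither does $f$.
\item A proper joint deviation involving a twin involves both. Hospital $g$'s set is a solo deviation in the smaller market, and is reported as such.
\end{itemize}
The process is therefore self-enforcing.

It remains to check that $\sigma(\theta)$ is stable in the smaller market, so that the induction hypothesis can be applied to it. Only $g$ has acquired deviations there, and they are solo. If one is profitable, responsiveness gives a profitable one with at most one new contract. With no new contract, it is a solo deviation in the original market. With one, letting $f$ take the partners of $g$'s students gives a joint deviation in the original market that benefits both twins. Either contradicts the stability of $\sigma(\theta)$.

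\paragraph{Case 3: The market has no slack.} By Lemma \ref{l:tight} there is a tight set $T$. In each cohort let $m_T$ be the matching from Lemma \ref{l:repair}(i). Tightness and strictness imply that $m_T(f)=B_f$ for all $f\in T$. They also imply that the $T$-contracts of any matching that satisfies $T$ are exactly $m_T$.

Delete the hospitals in $T$, and call the other hospitals and their contracts \emph{outside}. Let household $c$ list the nonempty sets $O$ of outside contracts for which $m_T(c)\cup O$ is an acceptable bundle, in the order of those bundles. A matching $m'$ of this smaller market is acceptable exactly when $m=m_T\cup m'$ is an acceptable matching of the original market.

A matching that Pareto dominates $m$ satisfies $T$, and so has the same form. Thus $m$ is efficient if $m'$ is. Likewise $\sigma(\theta)=m_T\cup\sigma'(\theta)$, and $\sigma'(\theta)$ is stable because any deviation from it is also a deviation from $\sigma(\theta)$. Apply the induction hypothesis to $\sigma'$, and add $m_T$ to every recommendation. Hospitals in $T$ then have constant ex ante continuation payoffs.

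Fix a recommendation $m=m_T\cup m'$. Let $Y\succ_c m(c)$ be an acceptable bundle whose $T$-contracts are all welcome. Lemma \ref{l:repair}(ii) gives a matching that satisfies $T$, whose $T$-contracts must be $m_T$. So there is a set $O\subseteq Y$ of outside contracts such that
\begin{equation}\label{e:key}
m_T(c)\cup O\ \text{ is acceptable and }\ m_T(c)\cup O\ \succeq_c\ Y\ \succ_c\ m(c).
\end{equation}
Since $m(c)$ is acceptable and contains $m_T(c)$, the set $O$ contains a contract not in $m$. This has three consequences.

\emph{Solo deviations by $f\in T$.} Suppose a welcome contract $e\notin m$ of $f$ is available, and let $Y$ be an acceptable witness. Its $T$-contracts are welcome, and its only contract not in $m$ is the $T$-contract $e$. This contradicts the existence of $O$. By \eqref{e:unwelcome}, no solo deviation raises $f$'s current payoff. Such deviations are reported as compliance.

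\emph{Solo deviations by outside hospitals.} Let $e\notin m$ be an available outside contract, with acceptable witness $Y$. The $T$-contracts of $Y$ lie in $m_T$, so \eqref{e:key} applies, and $e\in O$. Then $O$ is a witness for $e$ at $m'$ in the smaller market. So these deviations can be reported unchanged.

\emph{Proper joint deviations.} Let $Y=\{e_f,e_g\}$. Suppose a participant in $T$ receives an unwelcome contract in $Y$. Its other new contracts are available, and hence also unwelcome. By \eqref{e:unwelcome} it does not gain, and the deviation is reported as compliance. Otherwise \eqref{e:key} applies. If $O$ were a singleton, $m_T(c)\cup O$ would be a witness for its element, contrary to properness. So $O=Y$. Both participants are then outside hospitals, and $m_T(c)=\emptyset$. The deviation is a joint deviation in the smaller market, and is reported unchanged.

Every deviation is deterred, which completes the induction.\qed

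\subsection{Proof of Theorem \ref{t:same}}

Let $q_f=3$ and $q_g=1$. The couples are $(a_1,b_1)$ and $(a_2,b_2)$. Couple $i$ lists
\[
\{(a_i,f),(b_i,f)\}\ \succ\ \{(a_i,g)\}\ \succ\ \{(a_i,f)\}.
\]
Take any strict additive utilities that value each student in $[1,4/3)$, and fix an acceptable matching.

At most one couple has its first choice. Another couple $i$ either has $a_i$ at $g$ or would prefer to. So $v_g\ge1$.

At most one couple has a member at $g$. Let $j$ be a couple that does not, and let $i$ be the other. Couple $i$ has or would accept its first choice. Student $a_j$ is already at $f$, or her couple is unmatched and would accept that position. So $f$ can recruit $\{a_i,b_i,a_j\}$, and $v_f\ge3$. If this involves dismissing $b_j$, couple $j$ still prefers that $a_j$ stay.

Employing all four students would give both couples their first choice, which exceeds $q_f$. So $u_f(m)+u_g(m)<4\le v_f+v_g$ for every acceptable $m$. By Lemma \ref{l:lower}, no self-enforcing process exists.\qed

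\subsection{Proof of Theorem \ref{t:comp}}

\paragraph{Part 1.} Use induction on $|\F|$. In each cohort, let $B_f$ be $f$'s favorite subset of the students who rank it first. Hospital $f$ can always recruit $B_f$. Assigning every student to her first choice is feasible, and leaves $f$ nothing better. So $v_f=u_f(B_f)$. The sets $B_f$ are disjoint, and together they satisfy $\F$.

Suppose the market has slack. Then each hospital has an applicant in some cohort. Matching that student alone gives this hospital a nonzero payoff and all others zero. So there are no twins, and Lemma \ref{l:slack} applies.

Otherwise, Lemma \ref{l:tight} gives a tight set $T$. Assign $B_f$ to each $f\in T$ at every history, and apply the induction hypothesis to the remaining hospitals and students. The students assigned to $T$ are at their first choices, so no other hospital can recruit them. Deviations by the remaining hospitals are thus deviations of the smaller market. If some $f\in T$ could recruit a set $S$ better than $B_f$, then assigning $S$ to $f$ and $B_g$ to each other $g\in T$ would contradict tightness. So deviations by hospitals in $T$ can be ignored, and the process is self-enforcing.

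\paragraph{Part 2.} Identify the students with the points $\mathbb Z_{13}$ of the projective plane of order three, whose lines are $\{i,i+1,i+3,i+9\}$. Any two lines meet in exactly one point, any two points lie on exactly one line, and each point lies on four lines. All students list both hospitals. Students $1,3,4,9,10,12$ prefer $f$, and the others prefer $g$. Checking the thirteen lines shows that each contains students of both kinds. Give each hospital strict utilities that lie in $(1,5/4)$ on lines and in $[0,1/4)$ on all other sets.

A set $K$ of at most four points that is not a line misses some line. This is clear if $|K|\le1$. Otherwise take the line through two points of $K$, and a point $p\notin K$ on it. The other three lines through $p$ are disjoint apart from $p$, and at most two points of $K$ remain to meet them.

At any matching, the students unavailable to $f$ are those who are at $g$ and prefer $g$. There are at most four, all of one kind, so they do not form a line. Hence $f$ can recruit a line, and $v_f>1$. Similarly $v_g>1$. Since lines intersect, at most one hospital holds a line in any matching, and total payoff is below $3/2$. Lemma \ref{l:lower} rules out a self-enforcing process.\qed

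\subsection{Proof of Theorem \ref{t:large}}

Let $\ell=1+(q+1)(k-1)$. For each hospital $f$, let $E_f$ be the event that there are a hospital $g$ and a group of $q+1$ singles such that:
\begin{enumerate}
\item all of them rank $g$ first, and their lists are otherwise disjoint;
\item the one that $g$ likes least ranks $f$ second; and
\item no other household applies to any of the $\ell$ hospitals on their lists.
\end{enumerate}
These students and hospitals form the connected component of $f$ in the graph of applications, so $g$ and the group are unique. For a given $g\ne f$ and a given group, the first two conditions have probability $(1-o(1))n^{-(q+2)}$. Given the group's lists, the third has probability at least $(1-2k\ell/n)^{\beta n}$. Summing over $g$ and the group,
\[
P(E_f)\ \ge\ (1-o(1))\,\frac{\alpha^{q+1}}{(q+1)!}\,e^{-2k\ell\beta}.
\]
So there are $\gamma>0$ and $N$, depending only on $(q,k,\alpha,\beta)$, with $P(E_f)\ge2\gamma$ for all $f$ and all $n\ge N$.

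Assumption \ref{a:main}(b) holds, so by Lemma \ref{l:repair}(i) every cohort has a matching that satisfies $\F$. For each $f$ such that $E_f$ occurs, modify this matching on $f$'s component: give $g$ its $q$ favorite applicants, and give the remaining student to $f$. Hospital $g$ receives its highest feasible payoff. Every other hospital in the component has minmax payoff zero, since its only applicant can be placed at $g$. The modified matching therefore still satisfies $\F$, and gives $f$ at least $v_f(\theta)+1$ on $E_f$. The resulting rule $\lambda^0$ has $r^0_f\ge\bar v_f+2\gamma$ for every $f$.

Define $\lambda^f$ from $\lambda^0$ by leaving $f$'s student unmatched on $E_f$, with a probability chosen to lower $f$'s expected payoff by exactly $\gamma$. No other hospital is affected. Lemma \ref{l:folk} applies with $Z=2q$, and gives a self-enforcing process whenever $(1-\delta)/\delta\le\gamma^2/(16q^2)$.\qed

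\end{document}
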